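# The Price of Poisoning in Shuffler-based Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shuffler allows users to add much less noise than local differential privacy (LDP) requires. Wang et al. identified two threats to this model, collusion and data poisoning, and proposed that the shufflers add fake reports. This paper determines what the two threats cost. For every workload of linear queries we find the optimal error, up to one logarithmic factor, as a function of the numbers of users, poisoning users, non-colluding users and fake reports.

The lower bound allows any number of messages, any estimator and any validity check common to all users. Its attacker sees the shuffled honest reports before sending its own. Against additive estimators and single-message protocols it needs to see nothing. One consequence is that, when a constant fraction of the users poison, a protocol without fake reports needs as many users as LDP, up to a constant factor.

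## I. Introduction

Differential privacy (DP) with a trusted server answers a counting query over $n$ users with error about $1/(\epsilon n)$. LDP removes the trusted server and raises the error to $1/(\epsilon\sqrt n)$. In the *shuffler model* [8, 12, 21], an intermediate party permutes the users' messages. The noise of all users then forms a common "privacy blanket" [5], and the central error becomes attainable again.

Wang et al. [26] examined the security of this model. They observed that users who collude with the server remove their part of the blanket, and that malicious parties can poison the result. Their protocol PEOS lets the shufflers add uniformly random fake reports. They also set a goal: a malicious user should gain nothing beyond what it gains by lying about its value.

Their work leaves open when this goal can be met, whether fake reports are needed for it, and how many. Known poisoning lower bounds concern the local model [1, 11] or servers that simply add up the messages [2]. A general shuffler protocol is harder to constrain, since with many messages it can securely compute any function [7].

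This paper answers these questions for attackers who can see the shuffled reports. The main idea is that a server that tolerates $m$ attackers can be turned into an estimator that hardly depends on any single report. A blanket of $B$ independent reports then gives this estimator a standard deviation of only $O(\sqrt B/m)$ times its error. Privacy forces that standard deviation to be large.

The contributions are:

- We determine the optimal error for every linear workload under collusion and poisoning, with or without fake reports (Theorem 1).
- We show that a protocol tolerating an $\alpha$ fraction of attackers with a blanket of size $B$ yields an LDP protocol of comparable error on $B/\alpha^2$ users (Corollary 2).
- We extend the lower bound to attackers who see nothing, to protocols that resist almost no collusion, and to selection (Section VI).
- We show that the number of fake reports that PEOS uses with randomized response is optimal for poisoning resistance, up to a factor $O(\log(1/\delta))$ (Section VII).

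## II. Background

Each user holds a value from a finite domain $\mathcal D$. Throughout, $0<\epsilon\le1$, and $\|\cdot\|$ is the Euclidean or $L^2$ norm.

### A. Differential Privacy

Two distributions $K,K'$ are $(\epsilon,\delta)$-*close* if $K(E)\le e^\epsilon K'(E)+\delta$ and $K'(E)\le e^\epsilon K(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if its outputs are close on any two datasets that differ in one value.

If $K,K'$ are close, then clipping the density of $K$ to $[e^{-\epsilon}K',e^\epsilon K']$ gives

$$K=(1+\phi)K'+e_+-e_-,\qquad |\phi|\le2\epsilon, \tag{1}$$

where $e_+\le K$ and $e_-\le K'$ are nonnegative measures of mass at most $\delta$.

We also use the Gaussian mechanism [18, Theorem A.1]. For $\epsilon<1$, adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.

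### B. Linear Queries and Factorization

A workload of $k$ linear queries is a matrix $W\in\mathbb R^{k\times\mathcal D}$. The answer to query $q$ on $D=\langle x_1,\dots,x_n\rangle$ is $W_q(D)=\frac1n\sum_iW_{q,x_i}$. Histograms, range queries and marginals are examples.

Write $\|W\|_{\max}$ for the largest absolute entry. Subtracting one column from all columns shifts each answer by a known constant. We therefore assume that some value $\bot$ has a zero column, and we scale so that $\|W\|_{\max}=1$.

The norm $\gamma_2(M)$ is the least $\gamma$ such that $M=RA$, where the rows of $R$ have norm at most $\gamma$ and the columns $A_x$ of $A$ have norm at most $1$. Following the approximate factorization norm of Edmonds, Nikolov and Ullman [20], define

$$\Gamma_W(t)=\min_{\tilde W}\Big\{\|W-\tilde W\|_{\max}+t\,\gamma_2(\tilde W)\Big\}.$$

This function is nondecreasing and concave. Since $\gamma_2(M)\ge\|M\|_{\max}$, we have $\min\{1,t\}\le\Gamma_W(t)\le1$.

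**The local model.** There is a non-interactive $\epsilon$-LDP protocol for $n$ users with root mean squared error $O(\Gamma_W(1/(\epsilon\sqrt n)))$ on each query [16, 20]. Each user rounds $A_x$ to a random unit vector $w$ with mean $A_x$ and draws a standard Gaussian vector $g$. It reports $g$ or $-g$, choosing the one that is positively correlated with $w$ with probability $e^\epsilon/(1+e^\epsilon)$. The report has mean $\Theta(\epsilon)A_x$ and identity second moment. The server rescales, averages and applies $R$.

### C. The Efron–Stein Inequality

Let $X$ be a function of independent variables, and let $X^{(j)}$ be its value after the $j$-th variable is redrawn. Then [9, Theorem 3.1]

$$\mathrm{Var}[X]\le\sum_j\mathbb E\big[(X^{(j)}-X)_+^2\big]. \tag{2}$$

By Jensen's inequality, the conditional expectation of $X$ given some of the variables obeys the same bound, with the sum restricted to those variables.

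## III. Problem Definition and Existing Techniques

### A. Problem Definition

A protocol specifies an abelian group, a finite set $V$ of *admissible reports* in that group, and a finite public random string $\omega$. Each user sends one report from $V$, computed from its value, $\omega$ and private coins. Users may run different randomizers. The server sees $\omega$ and the sum of all reports, and computes its answers in any way.

This covers the following systems:

- A shuffler that limits the number of messages per user. A report is a multiset of messages, and the sum is the shuffled output.
- A shuffler with a separate quota for each type of message, called the multi-shuffler model in [2].
- Secure aggregation with a validity check that is the same for all users, as in [15].

**Fake reports.** The shufflers add $n_r$ admissible reports in batches of sizes $b_1,b_2,\dots$. Reports within a batch may be correlated. Given $\omega$, the batches are independent of each other and of the users. Put

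$$F=\sum_jb_j^2 .$$

The independent fake reports of PEOS have $F=n_r$. A single correlated batch has $F=n_r^2$. The pure shuffler model has $F=0$.

### B. Parties and Attackers

**Collusion.** A protocol is $(\epsilon,\delta,h)$-*private* if the following view is $(\epsilon,\delta)$-DP for every set $S$ of at least $h$ users: the string $\omega$, and the sum of the fake reports and the reports of $S$. The adversary $\mathsf{Adv}_u$ of [26] corresponds to $h=1$. Robust shuffle privacy [4] corresponds to $h=\Theta(n)$.

**Poisoning.** An $(m,s)$-*attacker* fixes $m$ users to control and $s$ other users to read. It sees $\omega$ and the single sum $H$ of the fake reports and the $s$ read reports. It then submits $m$ admissible reports.

Examples are a shuffler that handles plaintext and the last users to post on a public anonymous board. When $F=0$, any coalition that knows other users' reports, as $\mathsf{Adv}_u$ does, has this information. An attacker is *blind* if it does not look at $H$.

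A protocol has *error* $a$ against a class of attackers if $\mathbb E[(\hat f_q-W_q(D))^2]\le a^2$ for every dataset, every query and every attacker in the class. Here $\hat f_q$ is the server's answer.

### C. Existing Bounds

In the local model, $m$ attackers cause error $\Omega(m/(\epsilon n))$ for counting, and $\tilde\Omega(m\sqrt d/(\epsilon n))$ in $\ell_1$ norm for histograms over $d$ items [11]; see also [1].

For the shuffler model, Asi et al. [2] consider a server that adds up the messages of one shuffler to estimate a sum of unit vectors in $\mathbb R^d$. They show that each attacker adds squared error $\Omega(d/\log^2(nd))$. This bound does not cover other servers, and it weakens as the number of shufflers grows. Murakami et al. [24] argue that protocols without fake reports are inevitably vulnerable, and they demonstrate this on existing protocols.

### D. Main Result

Define

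$$\kappa(s)=\min\Big\{1+\frac m{\sqrt F},\ \frac{\sqrt s+m}{\sqrt h}\Big\},$$

where the first entry is omitted if $F=0$.

**Theorem 1.** *Let $1\le h\le n/2$, $0\le m\le n/4$ and $0<\delta\le(m+1)/(100n^2)$. Fix any workload $W$ and any batch sizes, and put*

$$a^*=\Gamma_W\Big(\frac{\kappa(n)}{\epsilon n}\Big)+\frac mn .$$

1. *Every $(\epsilon,\delta,h)$-private protocol has error at least $a^*/90$ against $(m,n-m)$-attackers.*
2. *Some $(\epsilon,\delta,h)$-private protocol, using a shuffler with per-type quotas, has error $O\big(a^*\log(k(n+n_r)/\delta)\big)$ against them.*

The term $m/n$ is the cost of lying about values. The two entries of $\kappa$ correspond to taking all noise from the shufflers or all noise from the users. By the theorem, no combination does substantially better. Table I lists the main cases.

| Fake reports | $h$ | Order of $\kappa(n)/(\epsilon n)$ |
|---|---|---|
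| none | $1$ | $\frac1{\epsilon\sqrt n}+\frac m{\epsilon n}$ |
| none | $n/2$ | $\frac1{\epsilon n}+\frac m{\epsilon n\sqrt n}$ |
| $n_r$ independent | $1$ | $\frac1{\epsilon n}+\frac m{\epsilon n\sqrt{n_r}}$ |
| $n_r$ correlated | $1$ | $\frac1{\epsilon n}+\frac m{\epsilon n\,n_r}$ |

*Table I. The argument of $\Gamma_W$ in Theorem 1.*

**Corollary 2.** *In the setting of Theorem 1, suppose a private protocol has error $a$ against $m=\alpha n\ge1$ attackers. Then a non-interactive $\epsilon$-LDP protocol has error $O(a)$ on $\lceil(F+h)/\alpha^2\rceil$ honest users.*

*Proof.* We have $\kappa(n)\ge m/\sqrt{F+h}$. Hence $\Gamma_W(\alpha/(\epsilon\sqrt{F+h}))\le90a$. Now apply the local protocol of Section II-B. ∎

For $F=0$ and constant $\alpha$, this is $O(n)$ users. Poisoning therefore removes the advantage of shuffling in sample size, for every workload.

## IV. Limits of the Shuffler Model under Poisoning

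We prove a more general lower bound, in which the attacker reads only some of the users.

**Theorem 3.** *Let $3h/2\le s\le n-m$. If an $(\epsilon,\delta,h)$-private protocol has error $a$ against $(m,s)$-attackers, then*

$$\Gamma_W\Big(\frac{\kappa(s)}{\epsilon s}\Big)\le\frac{60\,n}{s}\,a+8n\delta .$$

For example, if a protocol resists the collusion of 99% of the users, the attacker needs to read only 1.5% of them.

Fix the controlled users and the read users. In this section, all honest users who are not read hold $\bot$.

### A. From Robustness to Low Variance

For group elements $y,y'$, let $\mathrm{dist}(y,y')$ be the least $b$ such that $y'-y$ is a sum of $b$ differences of admissible reports, or $\infty$ if there is none. If $\mathrm{dist}(y,y')\le m$, then

$$y+u=y'+u' \tag{3}$$

for some $u,u'$ that are each a sum of exactly $m$ admissible reports. So attackers can make $y$ and $y'$ look the same without deleting anything.

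**Lemma 4.** *Suppose the protocol has error $a$, and fix a query $q$. There is a function $\psi(\omega,y)\in[-1,1]$ with the following properties on every dataset $D$, where $\mu=W_q(D)$.*

1. *$|\mathbb E\,\psi(\omega,H)-\mu|\le a$ and $\mathbb E(\psi(\omega,H)-\mu)^2\le2a^2$.*
2. *Let $m\ge1$. Obtain $H'$ from $H$ either by replacing one user's report with any admissible report ($b=1$), or by redrawing one batch of size $b$. Then*
$$\mathbb E\big(\psi(\omega,H')-\psi(\omega,H)\big)_+^2\le16a^2b^2/m^2 .$$

*Proof.* We suppress $\omega$. Let $f(y)$ be the expected answer of the server, clipped to $[-1,1]$, when it receives $y$ plus the unread users' reports. Extend the server's rule arbitrarily so that $f$ is defined on the whole group. Let

$$\mathrm{Lo}(y)=\min_uf(y+u),\qquad \mathrm{Hi}(y)=\max_uf(y+u),$$

where $u$ ranges over sums of $m$ admissible reports. An attacker can choose the minimizing or the maximizing $u$ for $y=H$. Clipping and averaging do not increase squared error, so

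$$\mathbb E(\mathrm{Lo}(H)-\mu)^2\le a^2,\qquad\mathbb E(\mathrm{Hi}(H)-\mu)^2\le a^2. \tag{4}$$

If $m=0$, take $\psi=f$. Otherwise define

$$M_r(y)=\max\{\mathrm{Lo}(y'):\mathrm{dist}(y,y')\le r\}.$$

By (3), $\mathrm{Lo}(y')\le\mathrm{Hi}(y)$ whenever $\mathrm{dist}(y,y')\le m$. Therefore

$$\mathrm{Lo}=M_0\le M_1\le\dots\le M_m\le\mathrm{Hi}.$$

Put $m'=\lceil m/2\rceil$ and $\psi=\frac1{m'}\sum_{r=0}^{m'-1}M_r$. Then $\mathrm{Lo}\le\psi\le\mathrm{Hi}$, and (4) gives the first property.

Suppose $\mathrm{dist}(y,y')\le b\le\lfloor m/2\rfloor+1$. The triangle inequality gives $M_r(y')\le M_{r+b}(y)$, and $r+b\le m$ for all $r<m'$. In the sum $\sum_{r<m'}(M_{r+b}(y)-M_r(y))$, each increment $M_{j+1}(y)-M_j(y)$ is counted at most $b$ times. Hence

$$\psi(y')-\psi(y)\le\frac{2b}m\big(\mathrm{Hi}(y)-\mathrm{Lo}(y)\big).$$

By (4), $\mathbb E(\mathrm{Hi}(H)-\mathrm{Lo}(H))^2\le4a^2$. This gives the second property for such $b$.

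For a larger batch, $H$ and $H'$ are independent and identically distributed given everything outside the batch. The quantity to be bounded is then an expected conditional variance of $\psi(H)$. It is at most $2a^2\le8a^2b^2/m^2$. ∎

### B. From the Privacy Blanket to a Factorization

Among the read users, form $J=\lfloor2s/(3h)\rfloor$ disjoint groups. Each group has $h-1$ *anchors* and $\lceil h/2\rceil$ *movers*, so it has at most $3h/2$ users. Let $\ell$ be the total number of movers. Then

$$J\ge\frac s{3h},\qquad \frac s6\le\ell\le s .$$

Call a dataset *padded* if every user other than the movers holds $\bot$. For a function $\psi(\omega,H)$, a padded dataset $D$ and a group $G$, define

$$X_G=\mathbb E[\psi\mid\omega,D,\text{fake reports},\text{reports of }G]-\mathbb E[\psi\mid\omega,D],$$

and let $v_G(D)=\mathbb E[X_G^2\mid D]$.

For a distribution $P$ on $\mathcal D$, *world $P$* is the random padded dataset in which each mover independently holds $\bot$ with probability $1/2$, and otherwise holds a draw from $P$. Let $\Psi(P)$ be the expectation of $\psi$ in world $P$.

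**Lemma 5.** *Every $(\epsilon,\delta,h)$-private protocol has a matrix $A$ with $A_\bot=0$, all columns of norm at most $1$, and the following property. Suppose $|\psi|\le1$ and $\frac1J\sum_Gv_G(D)\le v$ for all padded $D$. Then for all $P,P'$,*

$$|\Psi(P)-\Psi(P')|\le\epsilon\ell\sqrt{2v}\,\|A(P-P')\|+4\ell\delta .$$

*Proof.* For a mover $i$, let $Y_i$ be the sum of its own report, the reports of its group's anchors, and the fake reports. Let $K_{i,x}$ be the law of $(\omega,Y_i)$ when $i$ holds $x$. This sum involves $h$ users, so $K_{i,x}$ and $K_{i,\bot}$ are close.

Let $\phi_{i,x}\in L^2(K_{i,\bot})$ be the function given by (1), with $\phi_{i,\bot}=0$. In the direct sum of these spaces, set

$$A_x=\frac1{2\epsilon\sqrt\ell}\,(\phi_{i,x})_{i\text{ a mover}} .$$

Then $\|A_x\|\le1$, and $A$ does not depend on $\psi$.

Put $\nu=P-P'$ and consider world $P'+\tau\nu$ for $\tau\in[0,1]$. Given $\omega$, the remainder $H-Y_i$ is independent of $(x_i,Y_i)$. Define

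$$g_i(\omega,y)=\mathbb E[\psi(\omega,y+H-Y_i)\mid\omega].$$

Let $\bar g_i$ be $g_i$ minus its conditional mean given $\omega$ under $K_{i,\bot}$. The law of each mover's value has derivative $\nu/2$ in $\tau$, so

$$\frac d{d\tau}\Psi(P'+\tau\nu)=\frac12\sum_i\sum_x\nu(x)\int\bar g_i\,dK_{i,x}. \tag{5}$$

Centering does not affect this sum, because $\omega$ has the same law for all $x$ and $\sum_x\nu(x)=0$. Since $|\bar g_i|\le2$, equation (1) shows that each integral is within $4\delta$ of $\langle\bar g_i,\phi_{i,x}\rangle$.

Next we bound $\|\bar g_i\|$. Let $G$ be the group of $i$, and condition on $x_i=\bot$. Then $Y_i$ is independent of $D$ given $\omega$. It is also determined by the fake reports and the reports of $G$. Thus $\bar g_i(\omega,Y_i)=\mathbb E[X_G\mid\omega,Y_i]$. The event $x_i=\bot$ has probability at least $1/2$, so Jensen's inequality gives

$$\|\bar g_i\|^2\le\mathbb E[v_G(D)\mid x_i=\bot]\le2\,\mathbb E\,v_G(D).$$

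Summing over the movers gives $\sum_i\|\bar g_i\|^2\le2\ell v$.

By Cauchy–Schwarz and $\sum_x|\nu(x)|\le2$, the absolute value of (5) is at most

$$\tfrac12\sqrt{2\ell v}\cdot2\epsilon\sqrt\ell\,\|A\nu\|+4\ell\delta .$$

Integrating over $\tau$ finishes the proof. ∎

**Lemma 6.** *Let $A$ be as in Lemma 5. Suppose $|W_q(P-P')|\le\eta+\Lambda\|A(P-P')\|$ for every row $W_q$ and all distributions $P,P'$. Then $\Gamma_W(t)\le\eta+t\Lambda$ for all $t\ge0$.*

*Proof.* The hypothesis implies

$$\max_\nu\ \min_{\|r\|\le\Lambda}\big(W_q\nu-\langle r,A\nu\rangle\big)\le\eta,$$

where $\nu$ ranges over the compact convex set of differences $P-P'$. By the minimax theorem, a single $r_q$ works for all $\nu$. Taking $P,P'$ to be the point masses at $x$ and $\bot$, in both orders, gives $|W_{q,x}-\langle r_q,A_x\rangle|\le\eta$. Let $R$ have rows $r_q$ and take $\tilde W=RA$. ∎

### C. Proof of the Lower Bound

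*Proof of Theorem 3.* Fix $q$, take $\psi$ from Lemma 4, and fix a padded $D$. By the law of total variance, $v_G(D)=v_0+v_G'$, where

$$v_0=\mathbb E\,\mathrm{Var}\big[\mathbb E[\psi\mid\omega,\text{fakes}]\ \big|\ \omega\big],\qquad v'_G=\mathbb E\,\mathrm{Var}\big[\mathbb E[\psi\mid\omega,\text{fakes},\text{reports of }G]\ \big|\ \omega,\text{fakes}\big].$$

Given $\omega$ and the fake reports, the groups are independent, so their centered conditional expectations are orthogonal. Hence $v_0+\sum_Gv'_G\le2a^2$ by the first part of Lemma 4.

For $m\ge1$, inequality (2) and the second part of Lemma 4 give

$$v_0\le\frac{16a^2F}{m^2},\qquad v'_G\le\frac{24a^2h}{m^2}.$$

Taking the better bound in each case, and using $1/J\le3h/s$, we get

$$v_0\le\frac{64a^2}{(1+m/\sqrt F)^2},\qquad \frac1J\sum_Gv'_G\le\frac{96a^2h}{(\sqrt s+m)^2}.$$

If $F=0$ then $v_0=0$. So Lemma 5 applies with $v=160a^2/\kappa(s)^2$.

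The expected true answer in world $P$ is $\frac\ell{2n}W_qP$, and $\Psi(P)$ is within $a$ of it. Since $\sqrt{320}<18$,

$$\frac\ell{2n}|W_q(P-P')|\le2a+4\ell\delta+\frac{18\,\epsilon\ell a}{\kappa(s)}\|A(P-P')\|.$$

The same $A$ serves every $q$. As $\ell\ge s/6$, Lemma 6 applies with $\eta=24na/s+8n\delta$ and $\Lambda=36\epsilon na/\kappa(s)$. Take $t=\kappa(s)/(\epsilon s)$. ∎

*Proof of Theorem 1, part 1.* Choose $q,x$ with $|W_{q,x}|=1$. Attackers who hold $x$ can act as if they held $\bot$. The server then has the same view on two datasets whose answers differ by $m/n$. Hence $m/n\le2a$.

Write $\Gamma=\Gamma_W(\kappa(n)/(\epsilon n))$. Since $\kappa(n)\ge1$, we have $\Gamma\ge1/n$. Apply Theorem 3 with $s=n-m\ge3n/4$. Because $\kappa(s)/s\ge\kappa(n)/n$,

$$\Gamma\le80a+8n\delta\le80a+0.08\,\frac{m+1}n\le80.16\,a+0.08\,\Gamma .$$

So $\Gamma\le88a$ and $a^*\le90a$. ∎

## V. A Matching Protocol

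The upper bound uses standard ingredients: the factorization mechanism [20] with distributed Gaussian noise [17]. Each query is sent in unary under its own quota. The analysis holds for every $h\le n$.

Let $\tilde W=RA$ attain $\Gamma=\Gamma_W(\kappa(n)/(\epsilon n))$, and let $\gamma=\gamma_2(\tilde W)$. Since $\Gamma\le1$, we have $\|\tilde W\|_{\max}\le2$. If $\gamma<1/2$, then $\Gamma>1/2$ and the server can simply answer $0$. So assume $\gamma\ge1/2$.

Put $L=\ln(3k(n+n_r)/\delta)$ and $\sigma=4\sqrt L/\epsilon$. There are two modes.

- If the first entry of $\kappa(n)$ attains the minimum, use *shuffler mode* and set $u=\sigma/\sqrt F$.
- Otherwise use *user mode* and set $u=\sigma/\sqrt h$.

Let $\beta=\lceil3+10u\gamma\sqrt L\rceil$. Choose a grid width $\theta$ such that $1/\theta$ is an integer and

$$(n+n_r)\,\theta\le\min\{1,\ \delta u\gamma/(20\sqrt k)\}.$$

A *noise vector* is a fresh copy of $\xi=Rg+\gamma g'$, where $g,g'$ are independent standard Gaussian vectors.

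> **Algorithm 1.**
>
> **User $i$.** Take the column $\tilde W_{x_i}$. In user mode, add $u\xi$. Round to $\theta\mathbb Z^k$.
>
> **Batch $j$.** Take $b_ju\xi$ in shuffler mode and $0$ in user mode. Round to $\theta\mathbb Z^k$. Split the result as evenly as possible into $b_j$ grid vectors.
>
> **Reports.** Clip each grid vector $z$ to $[-\beta,\beta]^k$. Its report consists of $(z_q+\beta)/\theta$ copies of the message $q$, for each $q$. The quota is $2\beta/\theta$ messages of each type.
>
> **Server.** If $c_q$ copies of $q$ arrive, answer $(\theta c_q-(n+n_r)\beta)/n$, clipped to $[-1,1]$.

The quota is polynomial in $n$, $n_r$, $k$ and $1/\delta$. We have not optimized it.

### A. Privacy Analysis

Fix a set $S$ of at least $h$ users. Before rounding, the vectors of $S$ and of the batches sum to

$$R\Big(\sum_{i\in S}A_{x_i}+N(0,\sigma^2I)\Big)+\text{independent noise}.$$

This sum is $(\epsilon,\delta/2)$-DP, because $\sum_{i\in S}A_{x_i}$ has sensitivity at most $2$.

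Each coordinate of $\xi$ has variance at most $2\gamma^2$. So the probability that any report is clipped is at most

$$2k(n+n_r)e^{-25L}\le\min\{\delta,n^{-2}\}/20 .$$

To handle rounding, write $[z]$ for the rounded vector and let $z_1$ be a summand that carries noise. Then $\sum_j[z_j]=\big[z_1+\sum_{j>1}[z_j]\big]$. Given the other summands, $z_1$ contains spherical Gaussian noise of standard deviation at least $u\gamma$. Replacing $\sum_{j>1}[z_j]$ by $\sum_{j>1}z_j$ therefore changes the law by at most $(n+n_r)\theta\sqrt k/(u\gamma)\le\delta/20$ in total variation.

The view is thus within $\delta/10$ of a post-processing of the unrounded sum. Since $\delta/2+(1+e)\delta/10\le\delta$, it is $(\epsilon,\delta)$-DP.

### B. Utility Analysis

Suppose first that nobody attacks. Approximating $W$ by $\tilde W$ costs at most $\|W-\tilde W\|_{\max}$. Rounding and clipping add $O(1/n)$ to the root mean squared error. The noise in an answer has standard deviation at most $\sqrt2\gamma\sigma/n$ in shuffler mode, and at most $\sqrt{2n/h}\,\gamma\sigma/n$ in user mode.

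Whatever the attackers know, their $m$ reports move an answer by at most $2\beta m/n$. In either mode, the total error is

$$\|W-\tilde W\|_{\max}+O\Big(\frac{L\gamma\,\kappa(n)}{\epsilon n}+\frac{m+1}n\Big)=O(La^*).$$

This proves part 2 of Theorem 1. ∎

## VI. Weaker Assumptions and Other Tasks

### A. Blind Attackers

In PEOS the reports are encrypted, so a poisoning user does not see them. The lower bound survives encryption in two cases, and PEOS belongs to both.

**Additive estimators.** Suppose each answer is a constant plus an additive function of the reports, as in [2, 26]. In Lemma 4, the minimizing and maximizing $u$ can then be chosen independently of $H$. The lower bound of Theorem 1 therefore holds unchanged against blind attackers.

**Single messages.** Here the estimator may be arbitrary.

**Proposition 7.** *Let $h\le n/2$, $1\le m=\alpha n\le n/4$ and $\delta\le\alpha/(3200(n+n_r))$. Suppose every report is one message and all users run the same randomizer. If the protocol is $(\epsilon,\delta,h)$-private and has error $a$ against $m$ blind attackers, then*

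$$a+\frac1{\sqrt n}\ge\frac18\,\Gamma_W(t_0),\qquad t_0=\frac{\alpha}{3200\,\epsilon\sqrt{F+h}} .$$

*Proof.* Given $\omega$, let $\pi,\pi'$ be the laws of a message whose value is drawn from $P$ and from $P'$. Let $\chi$ be the sign of $\pi-\pi'$.

Apply Lemma 5 with $s=n-m$ to $\psi=\frac1{n+n_r}\sum_{y\in H}\chi(y)$. By (2), we may take $v=6(F+h)/(n+n_r)^2$. Also $\Psi(P)-\Psi(P')=\frac\ell{n+n_r}\mathbb E\,\mathrm{TV}(\pi,\pi')$, where $\mathrm{TV}$ is total variation distance. Hence

$$\mathbb E\,\mathrm{TV}(\pi,\pi')\le4\epsilon\sqrt{F+h}\,\|A(P-P')\|+4(n+n_r)\delta .$$

Suppose $\|A(P-P')\|\le t_0$, and put $\lambda=\alpha/20$. The right side is then at most $\alpha/400$. So $\mathrm{TV}(\pi,\pi')\le\lambda$ with probability at least $19/20$ over $\omega$. In that case there are distributions $\zeta,\zeta'$ with

$$(1-\lambda)\pi+\lambda\zeta=(1-\lambda)\pi'+\lambda\zeta' .$$

Let all values be drawn independently from $P$. The attacker draws $I\sim\mathrm{Bin}(n,\lambda)$, which is at most $m$ with probability at least $19/20$. When both events hold, it sends $I$ messages from $\zeta$ and lets its other users act honestly. Otherwise it does not attack. For $P'$ it does the same with $\zeta'$.

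The two shuffled views are within total variation distance $3/20$. With $a'=a+1/\sqrt n$, the answer is within $2a'$ of $W_qP$ with probability at least $3/4$, and likewise for $P'$. It follows that $|W_q(P-P')|\le4a'$.

For general $P,P'$, move $P$ toward $P'$ until $\|A(P-P')\|\le t_0$. By linearity,

$$|W_q(P-P')|\le4a'\big(1+\|A(P-P')\|/t_0\big).$$

Lemma 6 now gives $\Gamma_W(t_0)\le8a'$. ∎

### B. Protocols that Resist Almost No Collusion

Theorem 1 assumes $h\le n/2$. For the means of $d$ binary attributes, it suffices that privacy survives the withdrawal of the attackers themselves.

**Theorem 8.** *Let $\mathcal D=\{\pm1\}^d$, $W_{q,x}=x_q$, $1\le m<n$ and $\delta\le\epsilon^2/d$. Against $(m,n-m)$-attackers, every $(\epsilon,\delta,n-m)$-private protocol has error at least*

$$\min\Big\{\frac16,\ \frac m{40\,\epsilon n}\sqrt{\frac d{n+F}}\Big\}.$$

The proof is in the appendix. It applies a fingerprinting argument to the estimator of Lemma 4.

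### C. Tasks with Other Outputs

The matrix $A$ limits what the server can learn, whatever its task is.

**Theorem 9.** *Let $m\ge1$ and $3h/2\le s\le n-m$, and let $A$ be given by Lemma 5. For all $P,P'$ there are $(m,s)$-attackers in worlds $P$ and $P'$ under which the server's views have total variation distance at most*

$$\frac{2\epsilon s\sqrt{F+h}}m\,\|A(P-P')\|+4s\delta .$$

*Proof.* Consider the metric $\min\{1,\mathrm{dist}/m\}$. Any $\psi(\omega,\cdot)$ that is 1-Lipschitz for it can be shifted into $[0,1]$. By (2), it has $v_G(D)\le(F+3h/2)/m^2$. Lemma 5 then bounds $|\Psi(P)-\Psi(P')|$ by the displayed quantity.

Kantorovich–Rubinstein duality states that the least expected distance over all couplings equals the largest difference in expectation of a 1-Lipschitz function. Apply it for each $\omega$. This couples the sums $H,H'$ of the two worlds so that $\Pr[\mathrm{dist}(H,H')>m]$ is at most the displayed quantity.

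Each attacker samples the other world's sum from the coupling. If the distance is at most $m$, it submits its side of (3), using a rule fixed in advance. The two views then coincide. ∎

**Selection.** Let $\mathcal D=\{\pm1\}^d\cup\{\bot\}$ with $\bot=0$. The server must name, with probability $0.9$, a signed attribute whose mean is within $1/40$ of the best. Take the parameters of Theorem 1, with $m=\alpha n$ and $n\ge C\log(2d)$ for a large constant $C$.

Let $P_j,P'_j$ be uniform on the cube conditioned on $x_j=1$ and on $x_j=-1$. Bessel's inequality gives

$$\sum_j\|A(P_j-P_j')\|^2=4\sum_j\|\mathbb E_x[x_jA_x]\|^2\le4 .$$

So some $j$ has $\|A(P_j-P_j')\|\le2/\sqrt d$.

With $s=n-m$ there are at least $n/8$ movers. By Hoeffding's inequality, with probability $0.99$ the only valid answer is $(j,+)$ in world $P_j$ and $(j,-)$ in world $P'_j$. The two views must therefore be at distance at least $1/2$. Theorem 9 forces

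$$F+h=\Omega(\alpha^2d/\epsilon^2).$$

Without fake reports and with constant $\alpha$, this squares the lower bound $\Omega(\sqrt d/\epsilon)$ that Cheu and Ullman [13] prove in the absence of poisoning.

## VII. Discussion and Guideline

**Two examples.** Let the rows of $W$ be all sign vectors $q\in\{\pm1\}^d$, with an extra zero column. For an optimal factorization $\tilde W=RA$ of any matrix $\tilde W$, and a uniformly random row $q$,

$$1-\|W-\tilde W\|_{\max}\le\mathbb E_q\Big\langle R_q,\frac1d\sum_xq_xA_x\Big\rangle\le\frac{\gamma_2(\tilde W)}{\sqrt d}.$$

Since $\gamma_2(W)\le\sqrt d$, this gives $\Gamma_W(t)=\min\{1,t\sqrt d\}$. The error on this workload is a lower bound on the $\ell_1$ error of a histogram over $d$ items.

By transposition, the workload of $d$ attribute means has the same function $\Gamma_W$. With $F=0$ and $h=n/2$, a small constant error on attribute means therefore takes $\tilde\Theta(\sqrt d/\epsilon+\alpha^2d/\epsilon^2)$ users, for $\alpha$ below a small constant.

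**Choosing the number of fake reports.** Consider histograms with $h=1$ and independent fake reports. By Theorem 1, the root mean squared $\ell_1$ error is

$$\Omega\Big(\min\Big\{1,\ \frac m{\epsilon n}\sqrt{\frac d{n_r}}\Big\}\Big).$$

For small $m/n$, holding attackers to the effect $O(m/n)$ of lying thus requires $n_r=\Omega(d/\epsilon^2)$.

PEOS with randomized response uses $n_r=14d\ln(2/\delta)/\epsilon^2$ [26]. Without local perturbation, each attacker moves its estimate by at most $2/n$ in $\ell_1$ norm. This choice is therefore optimal up to the logarithm. Local hashing can lower $n_r$, but any such saving increases the attackers' influence in $\ell_1$ norm.

**The cost of independence.** PEOS makes its fake reports independent and uniform so that no shuffler can bias them. By Table I, a trusted shuffler with one correlated batch achieves the same trade-off with $\sqrt{n_r}$ reports.

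**What remains open.** The results concern one-round protocols with statistical privacy, and we make no claim that the attacks are computationally efficient. We prove no poisoning bound beyond $\Omega(m/n)$ for blind attackers facing a multi-message protocol with a non-additive estimator. Under a single overall message limit the lower bound holds, but Algorithm 1 needs per-type quotas.

## VIII. Related Work

**Poisoning in the shuffler model.** Robustness to malicious users is discussed in [6, 26], and analyzed for specific histogram protocols in [14, 24]. S. Wang et al. [25] give a hierarchical defense whose error grows linearly with the number of attackers. It assigns separate shufflers to known groups of users, which our model does not cover. For a single shuffler and a summing server, the bound of Asi et al. [2] can exceed ours. Theorem 1 is a precise form of the vulnerability that Murakami et al. [24] anticipated.

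**Lower bound techniques.** Padding with dummy users, and then changing users one at a time, comes from [4, 13]. The approximate factorization norm and its role in LDP are due to [20]. For $m=0$, $F=0$ and $h=\Theta(n)$, Theorem 1 is close to a combination of these works. The new step is Lemma 4 together with its use on the blanket.

**Other borrowed ideas.** The envelopes in Lemma 4 resemble reductions from robustness to privacy [3]. Concentration of measure is used for poisoning in [23]. Transport distance is used for attacks on local protocols in [1]. The mixture in Proposition 7 is the standard argument for Huber contamination [10]. The appendix uses the fingerprinting method of [19, 22].

## IX. Conclusions

We determined how accuracy, collusion, poisoning and fake reports trade off for every linear workload. To withstand a constant fraction of attackers who see the shuffled reports, the honest users and the independent fake reports together must be about as numerous as the users that LDP would need. Fake reports were introduced to resist collusion. Under this attack they are also necessary for the shuffler model to keep its advantage over the local model.

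## Appendix

*Proof of Theorem 8.* Assume the error is $a\le1/6$. All honest users are read, so Lemma 4 applies without a value $\bot$. Let $\psi_q$ be its function for query $q$.

Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw all coordinates of all $n$ values independently, with $\mathbb E[x_i\mid p]=p$. Define

$$\Psi_q(p)=\mathbb E[\psi_q\mid p],\qquad Z_q=\psi_q-\mathbb E[\psi_q\mid p,\omega].$$

Lemma 4 gives $|\Psi_q(p)-p_q|\le a$. Given $p$ and $\omega$, the honest reports and the batches are independent. So (2) and Lemma 4 give

$$\mathbb E\|Z\|^2\le16\,d\,a^2(n+F)/m^2. \tag{6}$$

For an honest user $i$, put $T_i=\langle Z,x_i-p\rangle$. We bound $\sum_i\mathbb E\,T_i$ from both sides.

**Accuracy makes the sum large.** Differentiating the law of the values gives

$$\sum_{i\text{ honest}}\mathbb E[Z_q(x_{iq}-p_q)\mid p]=(1-p_q^2)\,\partial_q\Psi_q(p).$$

Integration by parts shows that the average of the right side over $p$ is $2\,\mathbb E[p_q\Psi_q(p)]\ge2/3-a\ge1/2$. Hence $\sum_i\mathbb E\,T_i\ge d/2$.

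**Privacy makes it small.** Let $H'$ be the sum when user $i$ runs on an independent copy of $x_i$. Let $T_i'=\langle Z',x_i-p\rangle$, where $Z'$ is computed from $H'$. Given $p$, the vector $x_i-p$ is independent of $Z'$. Its coordinates are independent, centered and of variance at most $1$. Therefore

$$\mathbb E\,T_i'=0,\qquad\mathbb E\,T_i'^2\le\mathbb E\|Z\|^2 .$$

By Cauchy–Schwarz, also $\mathbb E\,T_i^2\le4d\,\mathbb E\|Z\|^2$.

By privacy, the laws of $(p,x_i,\omega,H)$ and $(p,x_i,\omega,H')$ are close. Equation (1), Cauchy–Schwarz and $\delta\le\epsilon^2/d$ give

$$\mathbb E\,T_i\le\big(2\epsilon+\sqrt\delta\,(2\sqrt d+1)\big)\sqrt{\mathbb E\|Z\|^2}\le5\epsilon\sqrt{\mathbb E\|Z\|^2}.$$

Combining the two bounds with (6) gives $d/2\le20\,\epsilon na\sqrt{d(n+F)}/m$, which is the claim. ∎
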